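# Limiting Neighborhoods of the Graphical Lasso on Low-Rank Covariances with Applications to Graph Quilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank Graph Quilting completes a partially observed covariance matrix at a small rank and passes the result to the graphical Lasso. Its guarantees concern sparse precision matrices, which factor models with random loadings do not have. We ask which graph is selected in that case. Consider $p$ standardized variables whose loadings are drawn from a continuous positive density on the sphere in $\mathbb R^r$. For every fixed penalty below the one that empties the graph, we determine the neighborhood and the edge weights of a typical node as $p\to\infty$. The neighborhood is a small ball in a Riemannian metric on the loadings, and this metric is the unique solution of a concave variational problem. For isotropic loadings and exactly low-rank input, the limit does not depend on the penalty. In all cases, the average clustering coefficient converges to a constant determined by the rank alone. For $r\ge4$, these conclusions apply to quilted covariance estimates with fewer samples than variables.

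## 1 Introduction

Gaussian graphical models are a standard description of functional connectivity between neurons. When neurons are recorded in overlapping groups, some covariances cannot be estimated directly, and learning the graph becomes the Graph Quilting problem of Vinci et al. (2019). Chang et al. (2022) proposed a two-step solution. The covariance is first completed by a matrix of small rank, possibly plus a multiple of the identity. The graphical Lasso (Friedman et al., 2008) is then applied to the completion. Related completion methods have been studied by Bishop and Yu (2014), Zheng and Tang (2024), and Zheng et al. (2026).

The second step receives an unusual input. In one experiment of Chang et al., it has rank five and about two thousand rows. Their consistency theorem rests on the conditions of Ravikumar et al. (2011) for sparse precision matrices. However, a spiked covariance with generic loadings has a complete conditional independence graph, with partial correlations of order $1/p$. The procedure still returns sparse graphs, and their hubs and small-world structure are interpreted scientifically. This raises a question: *which graph does the graphical Lasso select when its input contains nothing but a few dense factors?*

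Earlier work gives only partial information. The connected components of the estimate are those of the thresholded input (Witten et al., 2011; Mazumder and Hastie, 2012). Under further conditions, the edge sets also agree (Fattahi and Sojoudi, 2019). In our setting, thresholding at the penalty gives degrees of order $p$, which turns out to be far too large. Meinshausen (2008) and Heinävaara et al. (2016) showed that the estimator can be inconsistent, the latter for latent variable models, and Bernstein and Outlaw (2023) studied low-rank input numerically. To our knowledge, no published result identifies the selected graph in this regime.

The closest mathematical results concern quadratically regularized optimal transport. That problem also produces sparse neighborhood graphs (Zhang et al., 2023), and the size and shape of its support are known (Wiesel and Xu, 2024; González-Sanz and Nutz, 2026). Its regularizer acts on each entry separately, whereas the log-determinant couples all entries.

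In this paper, we answer the question for typical nodes, at every fixed rank $r\ge2$ and every fixed penalty. The fitted covariance separates into two scales. At the large scale, it embeds the sphere of loadings into a smaller sphere in Hilbert space. The amount by which this embedding contracts distances defines a Riemannian metric. At the small scale, each node is joined to its nearest neighbors in that metric, with a weight profile that depends only on the rank.

Section 2 defines the metric and the profile and states the main theorem. Section 3 computes two examples, and Section 4 draws consequences for Graph Quilting. All proofs are in the Supporting Information.

## 2 The Graphical Lasso on Low-Rank Input

We first fix notation. We write $|\cdot|$ for the Euclidean or Hilbert norm of a vector. For matrices, $|X|$ is the entrywise absolute value, $\|X\|_{\max}$ is its largest entry, $\|X\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Let $t_\pm=\max(\pm t,0)$. Given an input $\widetilde\Sigma$, the estimator is
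$$
\widehat\Theta=\operatorname*{arg\,min}_{\Theta\succ0}\ \operatorname{tr}(\widetilde\Sigma\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|,\tag{1}
$$
and $\widehat N(i)=\{j\ne i:\widehat\Theta_{ij}\ne0\}$ is the selected neighborhood of node $i$.

Fix $r\ge2$, $\sigma^2\ge0$ and $\lambda\in(0,1)$. Let $\mathbb S$ be the unit sphere in $\mathbb R^r$, and put
$$
m=r-1,\qquad \theta=\frac1{m+2},\qquad \epsilon=p^{-\theta},\qquad \tau=\sigma^2+\lambda,\qquad \rho=\sqrt{1-\lambda}.
$$

**Assumption 1.** *The input is a symmetric matrix $\widetilde\Sigma=HH^\top+\sigma^2I+E$. The rows $h_1,\dots,h_p$ of $H$ are independent draws from a continuous, positive, even density $f$ on $\mathbb S$. The error satisfies $\|E\|_{\max}=o_P(\epsilon^2)$.*

The cases $\sigma^2=0$ and $\sigma^2>0$ are the exact and approximate low-rank models of Chang et al. In a spiked correlation matrix all loadings have the same length, and rescaling the input and the penalty makes that length one. Evenness costs nothing, because changing the signs of variables does not change the graph. For fixed $\lambda>1$, the graph is empty with probability tending to one.

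### 2.1 The Limiting Metric

The dual of (1) maximizes $\log\det W$ over matrices that agree with $\widetilde\Sigma$ on the diagonal and lie within $\lambda$ of it elsewhere (Banerjee et al., 2008). Suppose that $E=0$ and $W=\tau I+(\langle g(h_i),g(h_j)\rangle)_{ij}$. Then $W$ is feasible whenever $g:\mathbb S\to\ell^2$ satisfies
$$
g(-x)=-g(x),\qquad |g(x)|=\rho,\qquad |g(x)-g(y)|\le|x-y|.
$$
We call such maps *admissible*. One example is $g(x)=\rho x$. An admissible map is differentiable almost everywhere, and we define
$$
M_g(x)=I-dg_x^\top dg_x\succeq0\quad\text{on }x^\perp,\qquad 
\mathcal A(g)=\int_{\mathbb S}\big(f^m\det M_g\big)^\theta\,dx .
$$
The form $M_g$ measures the room left in the dual constraints between nearby nodes.

**Proposition 1.** *The functional $\mathcal A$ attains its maximum over admissible maps. All maximizers have the same $M_g$ almost everywhere. This field, denoted by $M$, is positive definite almost everywhere.*

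### 2.2 The Limiting Edge Profile

Let $\psi(t)=-\log(1-t)-t$. For an even probability density $a\in L^2(\mathbb R^m)$ with finite second moment and characteristic function $\hat a$, define
$$
J(a)=\frac12\int|z|^2a(z)\,dz+(2\pi)^{-m}\int\psi(\hat a(\xi))\,d\xi .
$$

**Proposition 2.** *The functional $J$ has a unique minimizer $a$. It equals $\Phi_+$, where*
$$
\Phi(z)=\kappa+w(z)-\frac{|z|^2}2,\qquad w(z)=(2\pi)^{-m}\int(1-\cos\xi^\top z)\frac{\hat a^2}{1-\hat a}\,d\xi ,
$$
*and $\kappa>0$. The function $\Phi$ is radial and concave, and $w(z)=o(|z|^2)$ at infinity. In particular, there is a radius $R_m$ such that $\Phi>0$ for $|z|<R_m$ and $\Phi<0$ for $|z|>R_m$.*

### 2.3 The Selected Neighborhoods

For $x\in\mathbb S$ and $u\perp x$, set
$$
\nu(x)=\Big(\frac{4\tau^mf(x)^2}{\det M(x)}\Big)^\theta,\qquad z(x,u)=\Big(\frac{\nu(x)M(x)}\tau\Big)^{1/2}u,\qquad b(x,u)=\frac{a(z(x,u))}{\nu(x)}.\tag{2}
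$$
Let $s_{ij}$ be the sign of $\langle h_i,h_j\rangle$, and let $u_{ij}$ be the projection of $s_{ij}h_j/\epsilon$ onto $h_i^\perp$. The predicted neighborhood consists of the nodes in an ellipsoid:
$$
N(i)=\{j\ne i:\ \nu(h_i)\,u_{ij}^\top M(h_i)u_{ij}<\tau R_m^2\}.
$$

**Theorem 1** (Limiting neighborhoods). *Under Assumption 1, the solution of (1) exists with probability tending to one. For a uniformly chosen node $i$, the following limits hold in probability:*
$$
\frac{|\widehat N(i)\,\triangle\,N(i)|}{|N(i)|}\to0,\qquad 
\sum_{j\ne i}\Bigg|\frac{-\widehat\Theta_{ij}}{(\widehat\Theta_{ii}\widehat\Theta_{jj})^{1/2}}-s_{ij}\,\epsilon^2\,b(h_i,u_{ij})\Bigg|\to0 .
$$
*In particular, $|\widehat N(i)|=(1+o_P(1))\,\omega_mR_m^m\,\nu(h_i)\,p^{2/(r+1)}$, where $\omega_m$ is the volume of the unit ball in $\mathbb R^m$.*

The first limit concerns the exact support of $\widehat\Theta$, with no thresholding. In the second, the predicted weights $\epsilon^2b(h_i,u_{ij})$ sum to $1+o_P(1)$, so it is also a statement about relative error.

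## 3 Illustrative Examples

### 3.1 Isotropic Loadings

Normalizing the rows of the Gaussian loading matrix in Proposition C.2 of Chang et al. gives the uniform density. The sample correlation matrix of $p$ independent Gaussian variables observed $r+1$ times has the same form, with $\sigma^2=0$ and $E=0$.

**Corollary 1.** *We have $M=\lambda I$ almost everywhere if and only if $f$ is constant. In that case,*
$$
N(i)=\bigg\{j\ne i:\ \sin\angle(h_i,h_j)<R_m\Big(\frac{\operatorname{vol}(\mathbb S)}{2p}\Big(1+\frac{\sigma^2}\lambda\Big)\Big)^{1/(r+1)}\bigg\}.
$$
*If also $\sigma^2=0$, then neither $N(i)$ nor the limiting partial correlations depend on $\lambda\in(0,1)$.*

Thus, for exactly low-rank isotropic input, the penalties $0.01$ and $0.99$ give a typical node asymptotically the same neighbors. For $\sigma^2>0$, the radius decreases with $\lambda$, but it stays above its value for $\sigma^2=0$.

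### 3.2 Rank Two

On the circle, both variational problems can be solved for every density.

**Proposition 3.** *Let $r=2$. Then $R_1=6^{1/3}$ and $a(z)=\frac2{3R_1}(1-|z|^3/6)_+$. Moreover, $M=1-v^2$, where $v(x)\in(0,1)$ solves $fv^3=c(1-v^2)^2$ and $c>0$ is determined by $\int v=2\pi\rho$.*

Through $c$, the degree of a node depends on the entire loading density, including its values far from that node. For uniform loadings, the typical degree is asymptotic to $2\{6(1+\sigma^2/\lambda)\}^{1/3}(p/\pi)^{2/3}$.

## 4 Consequences for Functional Connectivity

Theorem 1 applies to the block singular value decomposition method (BSVDgq) of Chang et al. This method factors each observed block at rank $r$ and aligns the factors one after another by orthogonal Procrustes steps on the overlaps.

**Corollary 2.** *Let $\Sigma^*=HH^\top+\sigma_*^2I$, with $H$ as in Assumption 1. Suppose that a fixed number of blocks, chosen independently of $H$, cover all nodes. Suppose that the first block, and the overlap of each later block with its predecessors, contain at least $cp$ nodes. Let each block be observed on at least $n$ independent $\mathcal N(0,\Sigma^*)$ samples, where*
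$$
n\big/\big(p^{4/(r+1)}\log p\big)\to\infty .
$$
*Then Theorem 1 holds for exact low-rank BSVDgq with $\sigma^2=0$. It holds with $\sigma^2=\sigma_*^2$ if $\sigma_*^2I$ is subtracted before completion and restored afterwards.*

The local clustering coefficient of a node is the fraction of pairs of its neighbors that are adjacent. We set it to zero for nodes of degree less than two.

**Corollary 3.** *Under Assumption 1, the average local clustering coefficient converges in probability to $\mathbb P(|U-U'|<1)$, where $U,U'$ are independent and uniform in the unit ball of $\mathbb R^{r-1}$. The limit does not depend on $f$, $\sigma^2$ or $\lambda$.*

This is the clustering coefficient of a random geometric graph (Dall and Christensen, 2002). It equals $3/4$ for $r=2$ and about $0.38$ for $r=5$. Zalesky et al. (2012) observed that thresholded correlation networks are clustered by construction. Corollary 3 establishes such an effect for penalized partial correlations after low-rank completion. High clustering, and edges between neurons with similar loadings, therefore arise even when there is no sparse network to recover.

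## 5 Discussion

We have identified the graph selected by the second step of low-rank Graph Quilting under a dense factor model. It is locally a geometric graph on the loadings, in a metric determined by a global variational problem. This provides a null model against which estimated connectivity can be compared.

The result has several limits. It allows $o(p)$ exceptional nodes and does not bound their degrees, so it gives no upper bound on the total number of edges. It also gives no rate of convergence, and it keeps $r$ and $\lambda$ fixed. Loadings of unequal length, and penalties tending to either endpoint of $(0,1)$, require a separate analysis.

---

# Supporting Information

## A Proof of Theorem 1

Steps 1 and 2 use the primal-dual witness idea of Ravikumar et al. (2011), with sign constraints like those of Slawski and Hein (2015). We read the dual constraints as bounds on variances of differences, as in Lawrence (2012). Steps 3 and 4 identify the edge weights. There we pass from nodes to functions through a transport map, following García Trillos and Slepčev (2016). Steps 5 and 6 identify the support.

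We need two lemmas, proved in Section B. Put $S(M)=(f^m\det M)^\theta M^{-1}$. Call an admissible map $g'$ *regular* if its Lipschitz constant is less than one, $M_{g'}$ is continuous, and
$$
t^{-2}|g'(x)-g'(\exp_xtu)|^2\to1-u^\top M_{g'}(x)u\qquad(t\to0)
$$
uniformly over unit tangent vectors.

**Lemma A.1.** *The field $S(M)$ is integrable, and $\int\operatorname{tr}\{S(M)(M_g-M)\}\le0$ for every admissible $g$. There is a sequence of regular maps $g'$ with $M_{g'}\to M$ in measure and $S(M_{g'})\to S(M)$ in $L^1$.*

**Lemma A.2.** *If $g:\mathbb S\to\ell^2$ is locally 1-Lipschitz and $|g|=\rho$, then $|g(x)-g(y)|<|x-y|$ for all $x\ne y$.*

**Preliminaries.** By the subsequence criterion, we may assume that $\|E\|_{\max}=o(\epsilon^2)$ almost surely. We fix a realization and pass to further subsequences freely. Entrywise error terms are uniform in the indices. Note that $p\epsilon^m=\epsilon^{-2}$.

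Partition $\mathbb S/\{\pm1\}$ into cells of diameter $O(\epsilon^{1+1/m})$ and volume of order $\epsilon^{m+1}$. The expected number of nodes in a cell is of order $1/\epsilon$. By the Chernoff bound, almost surely all counts are within a factor $1+o(1)$ of their means. Divide each cell equally among its nodes. This gives an even map $\iota:\mathbb S\to\{1,\dots,p\}$ such that $x$ is within $o(\epsilon)$ of $\pm h_{\iota(x)}$ and each fiber has $f$-mass $(1+o(1))/p$.

Consequently, sums over nodes at scale $\epsilon$ are Riemann sums. Balls and half-balls of radius $t\in[c\epsilon,1]$ contain on the order of $pt^m$ nodes. We may also assume that $M(h_{\iota(x)})\to M(x)$ in measure. This follows from the strong law after approximating $M$ in $L^1$ by continuous fields.

For a symmetric matrix $X$, define
$$
(\mathsf VX)_{ij}=X_{ii}+X_{jj}-2s_{ij}X_{ij}.
$$
The distance between nodes is $d_{ij}=|h_i-s_{ij}h_j|$, so $d_{ij}^2=\mathsf V(HH^\top)_{ij}$.

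**Step 1: A sign-constrained problem.** Call $i,j$ *close* if $|\langle h_i,h_j\rangle|\ge(1+\lambda)/2$. Minimize (1) under the constraints $s_{ij}\Theta_{ij}\le0$ for close $i\ne j$, and $\Theta_{ij}=0$ for pairs that are not close. Write $A=I-\tau\Theta\prec I$ and $\delta_i=A_{ii}$. The objective equals
$$
p+p\log\tau+\operatorname{tr}\psi(A)+\tau^{-1}\{\rho^2q+\lambda e+\langle E,I-A\rangle\},\tag{3}
$$
where
$$
q=\langle HH^\top,I-A\rangle\ge0,\qquad e=\sum_{i\ne j}\big(|A_{ij}|-A_{ij}\langle h_i,h_j\rangle\big)\ge0 .
$$
Since $1-t\le2+2\psi(t)$,
$$
\sum_{i,j}|(I-A)_{ij}|=2\operatorname{tr}(I-A)+e-q\le4p+4\operatorname{tr}\psi(A)+e .
$$
The expression in braces in (3) is therefore at least $-o(\epsilon^2)(p+\operatorname{tr}\psi(A))$. Hence the objective is coercive and has a unique minimizer.

From now on $\Theta$ is this minimizer. Put $W=\Theta^{-1}$ and
$$
G=W-\tau I=\tau A+P,\qquad P=\tau A^2(I-A)^{-1}\succeq0,\qquad Z=\mathsf V(HH^\top+E-G).
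$$
The optimality conditions give $W_{ii}=\widetilde\Sigma_{ii}$, so $Z_{ij}=2\{\lambda+s_{ij}(W_{ij}-\widetilde\Sigma_{ij})\}$ for $i\ne j$. They also give $Z_{ij}\ge0$ for close pairs, with equality when $A_{ij}\ne0$. Let $P$ be the Gram matrix of vectors $y_i$. Then $|y_i|^2=\rho^2-\tau\delta_i+E_{ii}$, and for $i\ne j$,
$$
Z_{ij}=d_{ij}^2-|y_i-s_{ij}y_j|^2+2\tau|A_{ij}|-\tau(\delta_i+\delta_j)+o(\epsilon^2).\tag{4}
$$

We next bound $\log\det W$. Let $(X_1,\dots,X_p)\sim\mathcal N(0,W)$. Among any $n$ nodes, the pigeonhole principle gives $l=\lceil n^{2\theta}\rceil$ whose loadings have diameter $O(n^{-\theta})$. Once $n$ exceeds a constant, these nodes are close, so $\operatorname{Var}(X_i-X_j)\le2\tau+Cn^{-2\theta}$ among them. If $\bar X$ is their average, one of them satisfies
$$
\operatorname{Var}(X_i-\bar X)\le\tfrac{l-1}l\,(\tau+Cn^{-2\theta}).
$$
Its conditional variance given the other $n-1$ variables is thus at most $\tau(1+Cn^{-2\theta})$. Removing such nodes one at a time gives $\log\det(W/\tau)\le Cp\epsilon^2$.

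Now $\log\det(W/\tau)=\operatorname{tr}\psi(A)+\operatorname{tr}A$. Optimality under rescaling of $\Theta$ shows that (3) equals $p+\log\det W$. Hence the expression in braces equals $\tau\operatorname{tr}A$, and
$$
\operatorname{tr}\psi(A)\le Cp\epsilon^2,\qquad \operatorname{tr}A\ge-o(p\epsilon^2).\tag{5}
$$

**Step 2: Removing the constraints.** By convexity, $\sum_i\psi(\delta_i)\le\operatorname{tr}\psi(A)$. So all but $Cp\epsilon$ nodes satisfy $|\delta_i|\le\sqrt\epsilon$; call these nodes good. Every ball of radius $t=\epsilon^{1/(2m)}$ contains at least $cp\sqrt\epsilon$ good nodes. Let $Y_x$ be the average of $\pm X_j$ over good nodes with $|x\mp h_j|\le t$. Then $Y_{-x}=-Y_x$. In this step, inner products of random variables are covariances.

Since $W\preceq2\tau I+P$, we have $|Y_x|^2\le\rho^2+o(1)$. Averaging the inequalities $Z_{jl}\ge0$ gives
$$
\langle Y_x,X_l\rangle\ge\langle x,h_l\rangle-\lambda-o(1)\tag{6}
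$$
whenever $\langle x,h_l\rangle\ge(1+\lambda)/2+t$. Averaging once more gives
$$
|Y_x|^2=\rho^2+o(1),\qquad |Y_x-Y_y|^2\le|x-y|^2+o(1)\quad\text{for }|x-y|\le c.\tag{7}
$$
By (7), we may move $x$ a distance $O(t)$ at a cost of $o(1)$. Thus (6) holds whenever $\langle x,h_l\rangle\ge(1+\lambda)/2$.

For any node $k$, let $\widehat X_k=\sum_{l\ne k}\beta_lX_l$ be the regression of $X_k$ on the other variables. Here $\beta_l=A_{kl}/(1-\delta_k)$, and the residual variance is $v_k=\tau/(1-\delta_k)$. The residual is orthogonal to every other $X_l$, so its covariance with each $Y_x$ is $o(1)$. Also,
$$
|\widehat X_k|^2=\sum_l\beta_lW_{lk}=\sum_l|\beta_l|\big(|\langle h_l,h_k\rangle|-\lambda+o(1)\big).\tag{8}
$$
Only close pairs contribute, and the left side is at most $W_{kk}$. Hence $\|\beta\|_1\le C$.

By (6) and (8), $\langle\widehat X_k,Y_{h_k}\rangle\ge|\widehat X_k|^2-o(1)$. By (6) with $l=k$, the same covariance is at least $\rho^2-o(1)$. Adding these inequalities gives
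$$
|\widehat X_k-Y_{h_k}|=o(1)\quad\text{for every }k.
$$
Therefore $v_k=\tau+o(1)$ and $G_{ij}=\langle Y_{h_i},Y_{h_j}\rangle+o(1)$. Moreover, $\beta_lv_l=\langle\widehat X_k,X_l-\widehat X_l\rangle=o(1)$. By (7) and the Arzelà–Ascoli argument, along a subsequence,
$$
\|A\|_{\max}=o(1),\qquad G_{ij}=\langle g(h_i),g(h_j)\rangle+o(1),\tag{9}
$$
where $g$ is odd and locally 1-Lipschitz, with $|g|=\rho$.

By Lemma A.2, $g$ is admissible and $\langle g(x),g(y)\rangle>\langle x,y\rangle-\lambda$ for $x\ne y$. By oddness, $\langle g(x),g(y)\rangle<\langle x,y\rangle+\lambda$ for $x\ne-y$. Each inequality has a uniform margin away from its excluded set. Thus all inequalities $|W_{ij}-\widetilde\Sigma_{ij}|\le\lambda$ not already supplied by Step 1 hold strictly for large $p$.

It follows that $\Theta=\widehat\Theta$, that $Z\ge0$ for all pairs, and that every edge has $d_{ij}=o(1)$. Equation (8) now gives $\sum_j|A_{ij}|=1+o(1)$, so the spectrum of $A$ lies in $[-2,1)$. We also have
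$$
\|A\|_F^2+\sum_i|\delta_i|\le Cp\epsilon^2.\tag{10}
$$
The first term is bounded by (5), because $\psi(t)\ge t^2/18$ on $[-2,1)$. For the second, cover the nodes by $O(\epsilon^{-m})=O(p\epsilon^2)$ sets of diameter $\epsilon$. Within one set, (4) gives $\delta_i+\delta_j\le2|A_{ij}|+C\epsilon^2$. Summing over pairs with $\delta_i,\delta_j>0$ shows that $\sum(\delta_i)_+\le C$ on that set. The lower bound on $\operatorname{tr}A$ in (5) then controls the negative parts.

**Step 3: A comparison matrix.** Fix $\eta>0$, and put
$$
\chi(t)=\frac{t^2}{1+\eta-t},\qquad \phi(t)=t+\chi(t),\qquad \Gamma=G-\tau\phi(A).
$$
Then $0\preceq\Gamma\preceq P$. Since $|\chi(A)_{ij}|\le\eta^{-1}\max_k(A^2)_{kk}=o(1)$, the matrix $\Gamma$ has the same limit as $G$ in (9). Write $\omega(\eta)$ for quantities that tend to zero with $\eta$ and do not depend on $p$ or on the map $g'$ chosen below. Splitting the eigenvalues of $A$ at $1-\sqrt\eta$ and using (5), we get
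$$
\langle I-A,\Gamma\rangle=\tau\eta\operatorname{tr}\chi(A)\le\omega(\eta)p\epsilon^2.\tag{11}
$$
Indeed, $\eta\chi\le18\sqrt\eta\,\psi$ below the split, and $\eta\chi\le1\le\psi/\psi(1-\sqrt\eta)$ above it.

Fix a regular map $g'$. Let $K'$ be the Gram matrix of the vectors $g'(h_i)$, and define $\nu',z',b'$ by (2) with $M_{g'}$ in place of $M$. For all $i,j$, set
$$
B_{ij}=\tfrac12s_{ij}\epsilon^2\{b'(h_i,u_{ij})+b'(h_j,u_{ji})\}.
$$
In the coordinate $z'$, the nodes near $\pm h_i$ have density $\nu'(h_i)\epsilon^{-2}$. Riemann sums therefore give $\sum_j|B_{ij}|=1+o(1)$ and, for each fixed $l\ge1$,
$$
s_{ij}(B^l)_{ij}=\epsilon^2a^{*l}(z')/\nu'+o(\epsilon^2).
$$
Here $a^{*l}$ is a convolution power, and $z',\nu'$ are evaluated at $(h_i,u_{ij})$. For all $l$ we also have $\|B^l\|_{\max}\le C\epsilon^2(1+o(1))^l$. We may thus sum the power series of $\chi$ to obtain
$$
(\mathsf V\chi(B))_{ij}=2\epsilon^2w_\eta(z')/\nu'+o(\epsilon^2),\tag{12}
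$$
where $w_\eta$ is defined like $w$, with $\chi(\hat a)$ in place of $\hat a^2/(1-\hat a)$. As $\eta\downarrow0$, $w_\eta$ increases to $w$, locally uniformly.

Let $Z'=\mathsf V(HH^\top-K'-\tau\phi(B))$. For any fixed $L$ and $d_{ij}\le L\epsilon$, regularity and Proposition 2 give
$$
Z'_{ij}=\frac{2\tau\epsilon^2}{\nu'}\,(\Phi_-+w-w_\eta)(z')+o(\epsilon^2).
$$
For all pairs, $Z'_{ij}\ge cd_{ij}^2-C\epsilon^2$, with constants depending on $g'$ and $\eta$. Hence $Z'\ge-o(\epsilon^2)$ entrywise. Since $M_{g'}\preceq I$, the function $1/\nu'$ is bounded independently of $g'$. Thus $\langle|B|,Z'\rangle\le(\omega(\eta)+o(1))p\epsilon^2$.

For $Y\in\{A,B\}$ and any symmetric $X$, the row sum estimates give
$$
\langle I-Y,X\rangle=\tfrac12\langle|Y|,\mathsf VX\rangle+o\Big(\sum_i|X_{ii}|\Big).\tag{13}
$$
Take $X=G-E-K'-\tau\phi(B)$. Its diagonal is $O(\epsilon^2)$, and $\mathsf VX=Z'-Z$. Since $Z\ge0$ and $\langle|A|,Z\rangle=0$,
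$$
\langle A-B,X\rangle=\tfrac12\langle|B|-|A|,Z'-Z\rangle+o(p\epsilon^2)\le(\omega(\eta)+o(1))p\epsilon^2 .
$$
Up to $o(p\epsilon^2)$, the left side also equals
$$
\tau\langle A-B,\phi(A)-\phi(B)\rangle+\langle I-B,\Gamma-K'\rangle-\langle I-A,\Gamma\rangle+\langle I-A,K'\rangle .
$$
Since $\phi'\ge1/9$ on $[-2,1+\eta)$, expansion in the eigenbases of $A$ and $B$ bounds the first term below by $\tau\|A-B\|_F^2/9$. We apply (13) to the second term, noting that $\sum_i|\Gamma_{ii}-\rho^2|=O(p\epsilon^2)$ by (10). The third term is controlled by (11), and the fourth is nonnegative. Therefore
$$
\frac\tau9\|A-B\|_F^2+\frac12\langle|B|,\mathsf V\Gamma-\mathsf VK'\rangle\le(\omega(\eta)+o(1))p\epsilon^2.\tag{14}
$$

**Step 4: Convergence of the weights.** Give the tangent bundle of $\mathbb S$ the measure $d\Pi=2f(x)^2\,dx\,du$. For an array $X$, define
$$
X^\sharp(x,u)=\epsilon^{-2}X_{\iota(x),\,\iota(\exp_x\epsilon u)}\quad\text{for }|u|\le\epsilon^{-1/2},
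$$
and set $X^\sharp=0$ elsewhere. Each ordered pair with $d_{ij}\le\sqrt\epsilon/2$ corresponds to a set of measure $(1+o(1))\epsilon^2/p$. Below, convergence in measure is understood on bounded sets. A change of variables in (2) gives, for a constant $c_0=c_0(m,\tau)>0$,
$$
2f(x)^2\int b(x,u)\,uu^\top du=c_0S(M)(x).\tag{15}
$$
The same identity holds for $b'$ and $M_{g'}$.

Let $g'$ run through the sequence in Lemma A.1 as $p$ grows. We do this so slowly that Step 3 remains valid for each $\eta\in\{1/2,1/3,\dots\}$, and that $B$ vanishes for $d_{ij}>\sqrt\epsilon/2$. Then $|B|^\sharp\to b$ boundedly in measure, and
$$
\frac{\langle|B|,\mathsf VK'\rangle}{p\epsilon^2}\to\mathcal I:=\int b\,(|u|^2-u^\top Mu)\,d\Pi.\tag{16}
$$

Put $F_p=\{(\mathsf V\Gamma)^\sharp\}^{1/2}$. Since $\mathsf V\Gamma\le\mathsf VP$, equations (4) and (10) bound $F_p$ in $L^2$ on bounded sets. Let $F$ be a weak limit. If $\Gamma$ is the Gram matrix of vectors $\gamma_i$, then
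$$
F_p(x,u)=|\gamma(x)-\gamma(\exp_x\epsilon u)|/\epsilon,
$$
where $\gamma(x)=\pm\gamma_{\iota(x)}$, with the sign of $\langle x,h_{\iota(x)}\rangle$.

Let $T_s$ be the geodesic flow, which preserves $dx\,du$. For fixed $t>0$, the triangle inequality and (9) give
$$
\epsilon\sum_{0\le l<t/\epsilon}F_p(T_{l\epsilon}(x,u))\ge|g(x)-g(\exp_xtu)|-o(1).
$$
Integrate against a nonnegative continuous function of compact support and let $p\to\infty$. Then divide by $t$ and let $t\to0$. This proves $F\ge|dg_xu|$ almost everywhere. By weak lower semicontinuity, (15) and Lemma A.1,
$$
\liminf\frac{\langle|B|,\mathsf V\Gamma\rangle}{p\epsilon^2}=\liminf\int|B|^\sharp F_p^2\,d\Pi\ge\int bF^2d\Pi\ge\int b\,|dg_xu|^2d\Pi\ge\mathcal I.\tag{17}
$$
Combine (14), (16) and (17). Since $A$ and $B$ do not depend on $\eta$, we conclude that
$$
\|A-B\|_F^2=o(p\epsilon^2),\qquad |A|^\sharp\to b\ \text{ in }L^2\text{ on bounded sets}.\tag{18}
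$$

**Step 5: Non-edges at short range.** With $\mathcal R_Y=((1+\eta)I-Y)^{-1}$, we have
$$
\chi(A)-\chi(B)=(A-B)\mathcal R_AA+B\mathcal R_A(A-B)\mathcal R_BA+B\mathcal R_B(A-B).
$$
For fixed $\eta$, (10) and (18) show that both the squared Frobenius norm and the nuclear norm of this matrix are $o(p\epsilon^2)$. The latter bounds the sum of its absolute diagonal entries. Thus $(\mathsf V\chi(A)-\mathsf V\chi(B))^\sharp\to0$ in measure.

Now let $\eta\to0$ so slowly that all preceding estimates remain valid, and redefine $F_p$ and $F$ accordingly. Since $P=\Gamma+\tau\chi(A)$, equation (12) gives
$$
(\mathsf VP)^\sharp=F_p^2+2\tau w(z)/\nu+o(1)\quad\text{in measure}.\tag{19}
$$
By (14) and (16), the integrals $\int|B|^\sharp F_p^2\,d\Pi$ converge to $\mathcal I$, and equality holds throughout (17). The functions $(|B|^\sharp)^{1/2}F_p$ converge weakly and their norms converge, so they converge strongly. Hence $F_p\to|dg_xu|$ in measure on $\{b>0\}$.

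Put $D_p(x)=\delta_{\iota(x)}/\epsilon^2-\kappa/\nu(x)$ and $x'=\exp_x\epsilon u$. Insert (18) and (19) into (4). Since translations are continuous in measure, we obtain
$$
Z^\sharp=\frac{2\tau}\nu\Phi_-(z)+\big(|u|^2-u^\top Mu-F_p^2\big)-\tau\{D_p(x)+D_p(x')\}+o(1)\tag{20}
$$
in measure. On $\{b>0\}$, we have $\Phi_-(z)=0$. We also have $Z^\sharp\to0$ there by (18), because $Z$ vanishes on edges. So on this set,
$$
\tau\{D_p(x)+D_p(x')\}\to u^\top(M_g-M)u,
$$
and the limit has absolute value at most $|u|^2$.

Draw $x$ from $f$, and draw $x',x''$ uniformly within distance $t\epsilon$ of $x$. Each of the three pairs defines a tangent vector of length at most $2t$, whose law has bounded density for fixed $t$. It lies in $\{b>0\}$ with probability tending to one as $t\to0$, uniformly in $p$. Now $2D_p(x)$ is the sum of two of the three pair sums minus the third. Letting $p\to\infty$ and then $t\to0$ proves
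$$
D_p\to0\ \text{ in measure},\qquad M_g=M\ \text{ almost everywhere}.\tag{21}
$$
In particular, $0<\delta_i\le C\epsilon^2$ for all but $o(p)$ nodes.

To reach pairs outside $\{b>0\}$, use the triangle inequality
$$
F_p(x,u)\le\sum_{0\le j<l}F_p(T_{j\epsilon}(x,u/l)).
$$
On a bounded set, $b(x,u/l)>0$ except on a subset whose measure tends to zero as $l\to\infty$. Hence $(F_p-|dg_xu|)_+\to0$ in measure. By (19)–(21), it follows that
$$
Z^\sharp\ge\frac{2\tau}\nu\Phi_-(z)-o(1),\qquad(\mathsf VP)^\sharp\le|u|^2-u^\top Mu+\frac{2\tau}\nu w(z)+o(1)\tag{22}
$$
in measure.

The first bound excludes almost all edges with $|z|>R_m$, while (18) supplies almost all edges with $|z|<R_m$. Recall that $M(h_{\iota(x)})\to M(x)$ in measure. Thus, for each fixed $L$,
$$
\#\{(i,j):d_{ij}\le L\epsilon,\ j\in\widehat N(i)\triangle N(i)\}=o(p\epsilon^{-2}).\tag{23}
$$

**Step 6: Excluding long edges.** A typical node might still have many long edges of tiny weight. We first show that such edges must end at nodes with unusually negative $\delta_k$. Put $\mu_k=(\delta_k)_-$.

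Fix $\zeta>0$. Use (21), the second bound in (22), positivity of $M$, and $w(z)=o(|z|^2)$. They give $c_1,L>0$ with the following property for all but $\zeta p$ nodes $i$. All but $o(\epsilon^{-2})$ nodes $j$ with $L\epsilon\le d_{ij}\le2L\epsilon$ satisfy
$$
|y_i-s_{ij}y_j|\le(1-2c_1)d_{ij},\qquad|\delta_i|+|\delta_j|\le C\epsilon^2 .
$$
Take such an $i$ and any neighbor $k$. Since $d_{ik}=o(1)$, we may change signs so that all loadings involved are near $h_i$. At least $c\epsilon^{-2}$ of the above nodes $j$ lie in the cone
$$
\langle h_j-h_i,h_k-h_i\rangle\ge(1-c_1)d_{ij}d_{ik}.
$$
As $\sum_j|A_{jk}|\le2$, one of them, distinct from $k$, has $|A_{jk}|\le C\epsilon^2$. These constants may depend on $\zeta$.

Apply (4), using $Z_{ik}=0$ and $Z_{jk}\ge0$. Polarization gives
$$
\langle h_j-h_i,h_k-h_i\rangle\le\langle y_j-y_i,y_k-y_i\rangle-\tau|A_{ik}|+C\epsilon^2 .
$$
Equation (4) also gives
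$$
|y_k-y_i|\le d_{ik}+\sqrt{\tau\mu_k}+\sqrt{2\tau|A_{ik}|}+C\epsilon .
$$
Since $d_{ij}\sqrt{2\tau|A_{ik}|}\le\tau|A_{ik}|+d_{ij}^2/2$, the Cauchy–Schwarz inequality yields $c_1d_{ij}d_{ik}\le d_{ij}\sqrt{\tau\mu_k}+C\epsilon^2$. Therefore
$$
d_{ik}\le C_\zeta(\epsilon+\sqrt{\mu_k}).\tag{24}
$$

It remains to show that few nodes lie this close to a node with large $\mu_k$. Let $\beta$ be the regression vector of $k$ from Step 2. For $j\ne k$, change signs so that $s_{jk}=1$. Then
$$
(1-\beta_j)^2v_j\le\operatorname{Var}(X_j-\widehat X_k)\le v_k-2\langle H^\top\beta,h_j-h_k\rangle+C|\beta_j|+o(\epsilon^2).
$$
The second inequality uses $\beta_lW_{lj}\ge\beta_l\widetilde\Sigma_{lj}-\lambda|\beta_l|$, which is an equality when $j$ is replaced by $k$.

On a half-ball about $h_k$, the tangential part of the inner product is nonnegative, and its normal part is $O(d_{jk}^2)$. Also $v_k\le\tau-\tau\mu_k/2$ when $\mu_k>0$. On this half-ball,
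$$
v_j\le\tau-\tau\mu_k/2+Cd_{jk}^2+C|\beta_j|+o(\epsilon^2).
$$
Suppose that $\mu_k\ge L_1\epsilon^2$, for a large constant $L_1$, and take the radius to be $c\sqrt{\mu_k}$ with $c$ small. The half-ball contains at least $c'p\mu_k^{m/2}$ nodes. At most $C/\mu_k$ nodes have $|\beta_j|>c\mu_k$, and this is less than half of that count when $L_1$ is large. The remaining nodes have $v_j<\tau$, that is, $\delta_j<0$.

Thus a fixed fraction of the nodes in each such ball have $\delta_j<0$. By (21), there are only $o(p)$ of these nodes in total. The Vitali covering lemma and the bounds on ball counts show that any fixed dilations of these balls together contain $o(p)$ nodes. In view of (24), all but $\zeta p+o(p)$ nodes have no edge longer than $C'_\zeta\epsilon$.

Since $M\succ0$ almost everywhere, the same statement holds for the neighborhoods $N(i)$. For a typical node, Riemann sums give $|N(i)|\sim\omega_mR_m^m\nu(h_i)\epsilon^{-2}$. As $\zeta$ is arbitrary, (23) proves the claims about neighborhoods and degrees. Finally, the partial correlations equal $A_{ij}(1+o(1))$ by (9), so (18) proves the claim about weights. ∎

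## B Proofs of the Propositions and Supporting Lemmas

*Proof of Proposition 1 and Lemma A.1.* The direct sum $\sqrt{1-s}\,g_0\oplus\sqrt s\,g_1$ of admissible maps is admissible, with metric $(1-s)M_{g_0}+sM_{g_1}$. The function $\det^\theta$ is continuous, increasing and concave on positive semidefinite matrices. It is strictly concave on positive definite matrices because $m\theta<1$.

Take a maximizing sequence $g_n$. Along a subsequence, its Gram kernels converge uniformly to that of an admissible $g$, and $M_{g_n}$ converges weakly to some $\bar M$. For almost every $(x,u)$,
$$
|g_n(x)-g_n(\exp_xtu)|^2\le t\int_0^t\big(|u|^2-u^\top M_{g_n}u\big)\circ T_s\,ds .
$$
Integrate against a nonnegative test function, let $n\to\infty$, divide by $t^2$, and let $t\to0$. This gives $M_g\succeq\bar M$. Weak upper semicontinuity of concave integrals shows that $g$ is a maximizer.

Let $M$ be the metric of any maximizer. Mixing with $x\mapsto\rho x$ gives maps $g_s$ with metrics $M_s=(1-s)M+s\lambda I$. We have
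$$
\partial_s(f^m\det M_s)^\theta=\frac\theta{1-s}\big\{\lambda\operatorname{tr}S(M_s)-m(f^m\det M_s)^\theta\big\}.
$$
For $s\le1/2$ this derivative is bounded below, and it increases as $s\downarrow0$. Its integral is nonpositive by maximality and concavity. Its limit is therefore integrable, so one integrable function dominates all the $\operatorname{tr}S(M_s)$.

Where $M$ has nullity $j\ge1$, the trace is of order $s^{j\theta-1}\to\infty$. Hence $M\succ0$ almost everywhere, and $S(M_s)\to S(M)$ in $L^1$. Strict concavity gives uniqueness. Differentiating along $(1-s)M+sM_g$, with monotone convergence of difference quotients, gives the inequality in Lemma A.1.

Finally, $g_s$ has Lipschitz constant at most $\sqrt{1-s\lambda}$. Average its Gram kernel over simultaneous rotations of both arguments, using a continuous density on $SO(r)$. The resulting map $g'$ is admissible, with the same Lipschitz bound. The squared difference quotients of $g_s$ converge in $L^1$ on the unit tangent bundle. Their averages therefore converge uniformly, so $g'$ is regular. As the density concentrates at the identity, $M_{g'}\to M_s$ in measure, with $s\lambda I\preceq M_{g'}\preceq I$. A diagonal sequence completes the proof. ∎

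*Proof of Lemma A.2.* Let $\alpha\in(0,\pi]$ be the angle between $x$ and $y$. The image of a shortest arc between them has length at most $\alpha$ and lies on a sphere of radius $\rho<1$. Hence
$$
|g(x)-g(y)|\le2\rho\sin\min\Big(\frac\alpha{2\rho},\frac\pi2\Big)<2\sin\frac\alpha2=|x-y| ,
$$
by strict concavity and monotonicity of the sine on $[0,\pi/2]$. ∎

*Proof of Proposition 2.* For each density in the class, $1-\hat a(\xi)$ is comparable to $\min(1,|\xi|^2)$, so $J$ is finite. Since $\psi''\ge1/4$ on $[-1,1)$, $J$ is strongly convex in $L^2$. A minimizing sequence is therefore Cauchy in $L^2$. It has bounded second moments, so its limit is a probability density. By Fatou's lemma the limit is a minimizer. It is unique and hence radial.

Dominated convergence shows that $w$ is continuous and is $o(|z|^2)$. Differentiate $J$ toward another density $a'$, which is justified by $|\hat a'-\hat a|\le C(1-\hat a)$ and square integrability. Since $\psi'(t)=t+t^2/(1-t)$, we get
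$$
\int(a'-a)\big(a-w+|z|^2/2\big)\ge0 .
$$
Thus $a-w+|z|^2/2$ is at least a constant $\kappa$, with equality where $a>0$. This says that $a=\Phi_+$.

The definition of $w$ gives $a*w-w=a*a$. Hence $\Phi=\frac12\int|z|^2a-a*\Phi_-$. Fix $y\ne0$, and write $\Delta\Phi(z)=\Phi(z+y)+\Phi(z-y)-2\Phi(z)$. The function $t\mapsto t_-$ is convex, nonincreasing and 1-Lipschitz, so $\Delta(\Phi_-)\ge-(\Delta\Phi)_+$. Therefore
$$
\Delta\Phi\le a*(\Delta\Phi)_+ .
$$
By the Riemann–Lebesgue lemma, $\Delta\Phi\to-|y|^2$ at infinity. If $\Delta\Phi$ had a positive maximum, its set of maximizers would be compact and invariant under translation by the support of $a$. This is impossible, so $\Phi$ is concave. As $\Phi$ is radial and $a\ne0$, we have $\kappa=\Phi(0)>0$. ∎

*Proof of Proposition 3.* Let $q(z)=2(1-z)\mathbf 1_{[0,1]}(z)$ and $a_1(z)=\frac23(1-|z|^3)_+$. We use a factorization in the manner of Baxter (1968). For $z\ge0$, direct integration gives
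$$
a_1(z)=q(z)-\int q(t)q(z+t)\,dt .
$$
Define an even function $Q$, vanishing on $[-1,1]$, by the renewal equation $Q-q*Q=2(z-1)_+$ for $z\ge0$. Comparison gives $0\le Q\le3z^2$. Apply the operator $F\mapsto F-\int q(t)F(\cdot+t)\,dt$ to this equation. Using $2(z-1)_+=2(z-1)+q(z)$ for $z\ge0$, we obtain $Q-a_1*Q=a_1-\frac23$.

Let $w_1$ be the function $w$ formed from $a_1$. Both $a_1-Q$ and $w_1-3z^2$ solve $a_1*F-F=a_1*a_1-\frac23$. Their difference has Fourier transform supported at zero, so it is a polynomial. Being even and fixed by convolution with $a_1$, it is constant. Thus $a_1=(\mathrm{const}+w_1-3z^2)_+$. Dilation by $6^{1/3}$ gives the optimality condition of Proposition 2, which is sufficient by convexity.

An admissible curve joins antipodal points of a sphere of radius $\rho$, so its speed $v\le1$ satisfies $\int v\ge2\pi\rho$. Conversely, any even speed $0\le v\le1$ with $\int v=2\pi\rho$ is realized on a great circle, and that curve is admissible by Lemma A.2. The stated $v$ maximizes $\{f(1-v^2)\}^{1/3}+\frac23c^{1/3}v$ pointwise and meets the constraint with equality. It is therefore optimal. ∎

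## C Proofs of the Corollaries

*Proof of Corollary 1.* The coordinates of an admissible map have mean zero. The Poincaré inequality on $\mathbb S$ gives $\int\|dg\|_F^2\ge m\rho^2\operatorname{vol}(\mathbb S)$. Hence the average of $\operatorname{tr}M_g$ is at most $m\lambda$. For constant $f$, the arithmetic–geometric mean and Jensen inequalities show that $g(x)=\rho x$ is optimal. Substituting $M=\lambda I$ in (2) gives the stated radius. Both $\nu$ and $z$ then depend on $\lambda$ only through $\tau/\lambda$.

Conversely, suppose that $M=\lambda I$. Compose $x\mapsto\rho x$ with the gradient flow of a smooth even function $\varphi$. The result is admissible for small times of either sign. Stationarity of $\mathcal A$ gives $\int f^{m\theta}\Delta_{\mathbb S}\varphi=0$ for all such $\varphi$. Since $f$ is even, it is constant. ∎

*Proof of Corollary 2.* Put $t=\sqrt{\log p/n}=o(\epsilon^2)$. With probability tending to one, all observed covariances have error $O(t)$, and the loading matrices of the blocks and overlaps have singular values of order $\sqrt p$.

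On a block $V$, let $\widehat U\widehat\Lambda\widehat U^\top$ be the rank-$r$ truncation of $\widehat L=\widehat\Sigma_{V,V}-\sigma_*^2I$. The operator norm of $\widehat L-H_VH_V^\top$ is $O(pt)$, and the spectral gap is of order $p$. The Davis–Kahan and Weyl inequalities give an orthogonal $O$ with
$$
\big\|\widehat U\widehat\Lambda^{-1/2}O-H_V(H_V^\top H_V)^{-1}\big\|_F\le Ct/\sqrt p .
$$
Multiply by $\widehat L$, whose rows have norm $O(\sqrt p)$ and error $O(t\sqrt p)$. Each row of $\widehat U\widehat\Lambda^{1/2}O$ is then within $Ct$ of the true loading. If $\sigma_*^2I$ is not subtracted, $\widehat\Lambda$ increases by $\sigma_*^2I$, which changes each row by $O(1/p)$.

Each alignment takes the polar factor of a well-conditioned $r\times r$ matrix with relative error $O(t+1/p)$. It therefore increases the row errors by at most a constant factor. The number of blocks is fixed, so the completion has entrywise error $O(t+1/p)=o(\epsilon^2)$. Thus Assumption 1 holds. ∎

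*Proof of Corollary 3.* By Theorem 1, the neighbors of a typical node $i$ are asymptotically uniform in the ball $|z(h_i,u)|<R_m$. Approximating $M$ in measure by continuous fields shows that $M(h_j)=M(h_i)+o(1)$ for all but a vanishing fraction of these neighbors.

Each pair of nodes lies within $L\epsilon$ of only $O(\epsilon^{-2})$ nodes. Hence (23) implies that, for typical $i$, only $o(\epsilon^{-4})$ pairs of its neighbors are misclassified by the ellipsoid rule. Up to a vanishing fraction, two neighbors are thus adjacent exactly when their $z$-coordinates are within $R_m$. The local coefficient converges in probability to the stated constant. Since it is bounded, so does its average. ∎
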